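# A Martingale-free Convergence Proof for Gradient Temporal-difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Sutton, Szepesvári and Maei (2008) that GTD(0) converges with probability one to the TD solution. The proof covers every step-size sequence and step-size ratio allowed by the theorem. An explicit sum of three squares shows that the mean squared errors, weighted by the step sizes, have a finite sum. Because the parameter update has no additive noise, the same sum bounds the expected total variation of the squared parameter error, which must therefore converge. The only probabilistic facts used are that expectations factor under independence and commute with sums of nonnegative terms. No differential equation, eigenvalue, martingale or stochastic-approximation theorem is needed. One correction term extends the proof to Markov data started from any state.

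## 1 Convergence proofs for off-policy learning

Linear temporal-difference learning can diverge when the policy that generates the data differs from the policy being evaluated (Baird 1995). Sutton, Szepesvári and Maei (2008) introduced GTD(0) to remove this instability at a cost linear in the number of features. Their main result, Theorem 4.1 of their paper, is that GTD(0) converges with probability one on i.i.d. data.

The proofs of this result known to us have two parts. The first shows that the mean dynamics are stable, usually by locating the eigenvalues of a block matrix. The second passes from mean dynamics to sample paths by a general theorem. This is either the ordinary-differential-equation (ODE) theorem of Borkar and Meyn (2000), as in the original proof, or the almost-supermartingale theorem of Robbins and Siegmund (1971). Much of the work lies inside the theorem cited.

In this paper we replace the first part by one identity and the second by one inequality. The inequality comes from a feature of GTD(0) that the general theorems ignore: rewards enter only the auxiliary vector, and each change in the parameter vector is linear in that auxiliary vector. The squared parameter error therefore moves only by amounts that are quadratic in the errors, and an estimate in expectation suffices to control its whole path.

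## 2 The i.i.d. formulation

The data are i.i.d. triples $(\phi_k,r_k,\phi'_k)$, $k\ge1$, where $\phi_k,\phi'_k\in\mathbb R^n$ are the feature vectors of a state and its successor and $r_k$ is the reward. For a discount rate $\gamma\in[0,1)$, put

$$A_k=\phi_k(\phi_k-\gamma\phi'_k)^\top,\qquad b_k=r_k\phi_k,\qquad A=\mathbb E[A_k],\qquad b=\mathbb E[b_k].$$

When $A$ is non-singular, the *TD solution* is $\theta^*=A^{-1}b$. We use the Euclidean norm for vectors and the operator norm for matrices, and write $A^{-\top}$ for the inverse of $A^\top$.

Our only moment assumption is

$$\mathbb E\big[\|A_k\|^2+\|b_k\|^2\big]<\infty. \tag{1}$$

Sutton, Szepesvári and Maei work with a finite state set, so their features are bounded and their second-moment hypothesis implies (1). Unbounded features are also allowed here, provided that (1) holds. In that case (1) is exactly what condition (ii-b) of the original proof requires, and second moments of the triple alone would not give a true theorem.[1]

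## 3 The GTD(0) algorithm

With TD error $\delta_k=r_k+\gamma\theta_k^\top\phi'_k-\theta_k^\top\phi_k$, the algorithm is

$$u_{k+1}=u_k+\beta_k(\delta_k\phi_k-u_k),\qquad \theta_{k+1}=\theta_k+\alpha_k(\phi_k-\gamma\phi'_k)\phi_k^\top u_k. \tag{2}$$

It starts from $u_1=0$ and any fixed $\theta_1$, and uses deterministic step sizes with $\beta_k=\eta\alpha_k$.

Let $e_k=\theta_k-\theta^*$, $x_k=(u_k,e_k)$ and $\xi_k=b_k-A_k\theta^*$. Since $\delta_k\phi_k=\xi_k-A_ke_k$, the iteration reads

$$x_{k+1}=x_k+\alpha_kf_k(x_k),\qquad f_k(u,e)=\big(\eta(\xi_k-A_ke-u),\;A_k^\top u\big). \tag{3}$$

As $\mathbb E[\xi_k]=0$, the mean of $f_k$ is

$$f(u,e)=\big(-\eta(Ae+u),\;A^\top u\big).$$

## 4 Convergence

We now prove the main theorem. Throughout, $C$ denotes a finite deterministic constant that does not depend on $k$ and may change from line to line.

**Theorem 4.1** (Convergence of GTD(0); Sutton, Szepesvári & Maei 2008). *Let $\beta_k=\eta\alpha_k$ with $\eta>0$, $\alpha_k\in(0,1]$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Suppose that the data are i.i.d., that (1) holds, and that $A$ is non-singular. Then the iterates (2) satisfy $\theta_k\to\theta^*$ with probability one.*

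*Proof.* For $x=(u,e)$ define

$$V(x)=\|u\|^2+2\eta\|e\|^2+\|u+\eta A^{-\top}e\|^2.$$

In the direction $f(x)$, the vector $u+\eta A^{-\top}e$ has derivative $-\eta Ae$. Hence

$$
\begin{aligned}
\tfrac12\nabla V(x)^\top f(x)&=-\eta\,u^\top(Ae+u)+2\eta\,u^\top Ae-\eta\,(u+\eta A^{-\top}e)^\top Ae\\
&=-\eta\|u\|^2-\eta^2\|e\|^2,
\end{aligned}\tag{4}
$$

which is at most $-c\|x\|^2$ for $c=\min(\eta,\eta^2)$.

Let $m_k=\mathbb E\|x_k\|^2$. The $k$th sample is independent of $x_k$, so (1) gives $\mathbb E\|f_k(x_k)\|^2\le C(1+m_k)$. In particular, every $m_k$ is finite by induction. Since $V$ is a quadratic form,

$$V(x_{k+1})=V(x_k)+\alpha_k\nabla V(x_k)^\top f_k(x_k)+\alpha_k^2V(f_k(x_k)). \tag{5}$$

Take expectations. Independence lets us replace $f_k$ by $f$ in the middle term, so

$$\mathbb E[V(x_{k+1})]\le\mathbb E[V(x_k)]-2c\,\alpha_km_k+C\alpha_k^2(1+m_k).$$

For all large $k$ we have $C\alpha_k\le c$, and then $c\,\alpha_km_k\le\mathbb E[V(x_k)]-\mathbb E[V(x_{k+1})]+C\alpha_k^2$. Summing, and using $V\ge0$, we get

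$$\sum_k\alpha_km_k<\infty. \tag{6}$$

Now let $Z_k=\alpha_k(1+\|A_k\|)^2\|x_k\|^2$. By independence and (1), $\mathbb E[Z_k]\le C\alpha_km_k$. So $\sum_kZ_k$ has finite expectation and is finite with probability one. Because $e_{k+1}=e_k+\alpha_kA_k^\top u_k$ and $\alpha_k\le1$,

$$\Big|\,\|e_{k+1}\|^2-\|e_k\|^2\Big|=\Big|\,2\alpha_ke_k^\top A_k^\top u_k+\alpha_k^2\|A_k^\top u_k\|^2\Big|\le Z_k. \tag{7}$$

Thus $\|e_k\|^2$ converges on every path on which $\sum_kZ_k<\infty$. The limit is zero, because $\sum_k\alpha_k\|e_k\|^2\le\sum_kZ_k<\infty$ while $\sum_k\alpha_k=\infty$. $\qquad\square$

This completes the proof of the main theorem. We turn next to the companion result for data taken from a single trajectory. Let $s_k$ be the starting state of the $k$th sample, and let $\mathcal F_k$ be generated by $s_1,\dots,s_k$ and the first $k-1$ samples.

**Assumption A1** The conditional law of $(\phi_k,r_k,\phi'_k,s_{k+1})$ given $\mathcal F_k$ depends only on $s_k$, and not on $k$. The chain $(s_k)$ is finite, irreducible and aperiodic, with stationary distribution $\mu$. Condition (1) holds conditionally on each value of $s_k$.

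Theorem 4.2 of the original paper concerns the sub-sampled process, which keeps only those transitions whose action agrees with a deterministic target policy. Under the hypotheses of that theorem, this process satisfies A1 by the strong Markov property. The argument given there equates the conditional mean of the update with its stationary mean. For dependent samples the two generally differ, even when $s_1\sim\mu$. We account for the difference with a perturbed Lyapunov function, a standard device (Kushner & Yin 2003).

**Theorem 4.2** (Convergence of GTD(0) with Markov data). *Assume A1 and the step-size conditions of Theorem 4.1. Define $A$ and $b$ as the means of $A_k$ and $b_k$ when $s_k\sim\mu$, and suppose that $A$ is non-singular. Then $\theta_k\to A^{-1}b$ with probability one, for every distribution of $s_1$.*

*Proof.* The vector $x_k$ is $\mathcal F_k$-measurable, and $\mathbb E[\|A_k\|^2+\|b_k\|^2\mid\mathcal F_k]\le C$. So we still have $\mathbb E\|f_k(x_k)\|^2\le C(1+m_k)<\infty$ and $\mathbb E[Z_k]\le C\alpha_km_k$, and it suffices to prove (6).

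Let $q_k(x)=\nabla V(x)^\top(f_k(x)-f(x))$. This is a random polynomial in $x$ of degree at most two, whose coefficients have mean zero when $s_k\sim\mu$. We take conditional expectations of such polynomials coefficient by coefficient. The transition probabilities of a finite, irreducible, aperiodic chain converge geometrically to $\mu$. Hence there is a $\lambda\in(0,1)$ such that the coefficients of $\mathbb E[q_j\mid\mathcal F_k]$ are bounded by $C\lambda^{j-k}$ for all $j\ge k$. Define

$$p_k=\sum_{j\ge k}\alpha_j\,\mathbb E[q_j\mid\mathcal F_k],\qquad \bar\alpha_k=\sum_{j\ge k}\lambda^{j-k}\alpha_j .$$

The coefficients of both $p_k$ and $p_{k+1}$ are bounded by $C\bar\alpha_k$. Also $\alpha_k\le\bar\alpha_k\to0$, and the Cauchy–Schwarz inequality gives

$$\sum_k\alpha_k\bar\alpha_k=\sum_{i\ge0}\lambda^i\sum_k\alpha_k\alpha_{k+i}\le\frac1{1-\lambda}\sum_k\alpha_k^2<\infty.$$

Let $W_k=\mathbb E[V(x_k)+p_k(x_k)]$. By the tower property, $\mathbb E[p_k(x_k)]=\mathbb E[\alpha_kq_k(x_k)+p_{k+1}(x_k)]$. Combining this with (5) cancels the term in $q_k$:

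$$W_{k+1}-W_k=\mathbb E\big[\alpha_k\nabla V(x_k)^\top f(x_k)+\alpha_k^2V(f_k(x_k))+p_{k+1}(x_{k+1})-p_{k+1}(x_k)\big].$$

The coefficient bound gives $|p_{k+1}(x+h)-p_{k+1}(x)|\le C\bar\alpha_k\|h\|(1+\|x\|+\|h\|)$. Applying it with $x=x_k$ and $h=\alpha_kf_k(x_k)$, and using (4), we obtain

$$W_{k+1}\le W_k-2c\,\alpha_km_k+C\alpha_k\bar\alpha_k(1+m_k).$$

For all large $k$ we have $C\bar\alpha_k\le c$, and also $W_k\ge\min(1,2\eta)\,m_k-C\bar\alpha_k(1+m_k)\ge-1$. Summing over these $k$ proves (6). $\qquad\square$

## 5 Extensions to action values and sample weightings

For action values, one runs (2) on every transition of a stationary behavior policy, with

$$\phi_k=\phi(s_k,a_k),\qquad \phi'_k=\sum_a\pi(s_{k+1},a)\,\phi(s_{k+1},a),$$

where $\pi$ is the target policy. In a finite Markov decision process with square-integrable rewards and an irreducible, aperiodic state chain, these data satisfy A1. So Theorem 4.2 contains the convergence of GQE(0), which is Theorem 5.1 of the original paper, without requiring a stationary start.

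For weighted samples, both increments in (2) are multiplied by a bounded weight $w_k\ge0$ that is part of the $k$th sample and has mean $\bar w>0$. In the Markov case, all means are taken with $s_k\sim\mu$. Redefine $A=\mathbb E[w_kA_k]/\bar w$ and $b=\mathbb E[w_kb_k]/\bar w$, and suppose that $A$ is non-singular. The update direction $w_kf_k$ then has mean $\bar wf$. Both proofs apply with $w_kf_k$, $\bar wf$ and $\bar wc$ in place of $f_k$, $f$ and $c$, and with $w_kA_k$ in place of $A_k$ in $Z_k$ and (7).

## 6 Related work

The original proof computes a block determinant, shows with complex eigenvectors that the mean update matrix $G$ is stable, and then checks the hypotheses of Borkar and Meyn (2000). Later work has recast the stability step for gradient TD methods through primal-dual dynamics (Lee, Lim, Park & Choi 2021) and backstepping (Lim & Lee 2023). It continues to reach sample paths by the ODE method, as do Na and Lee (2026).

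The simplest earlier route that we know is the martingale method of Gladyshev (1965) and Robbins and Siegmund (1971). Vidyasagar (2022) develops it as an alternative to the Borkar–Meyn theorem, and Nguyen, Nguyen, Nguyen and Maguluri (2026) give a recent treatment that includes linear iterations. Applied to GTD(0), it has four steps:

1. Show that the eigenvalues of $G$ have negative real parts.
2. Invoke Lyapunov's theorem to obtain a positive definite $P$ with $G^\top P+PG=-I$.
3. Expand $x^\top Px$ over one update, conditionally on the past.
4. Apply the Robbins–Siegmund theorem, which rests on supermartingale convergence, and identify the limit.

Our proof keeps the expansion, now with ordinary expectations, and the one-line identification of the limit. Identity (4) replaces the first two steps, and inequality (7) replaces the convergence theorem. It does not reprove that theorem in another form: there is no stopping time, upcrossing count or maximal inequality.

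Several of the ingredients are familiar. Explicit quadratic Lyapunov functions with cross terms are known for primal-dual dynamics (Qu & Li 2019). Our $V$ is of this kind, with coefficients chosen so that the mixed terms in (4) cancel exactly. The vector in its third square is a linear image of $e+A^\top u/\eta$, the position-plus-velocity variable used in analyses of momentum methods (e.g., Sebbouh, Gower & Defazio 2021). Mean-square drift estimates are standard for linear stochastic approximation (e.g., Srikant & Ying 2019). Deducing convergence from a weighted sum and a bound on increments is also a known pattern in optimization (Alber, Iusem & Solodov 1998). What we have not found elsewhere is the observation that the squared parameter error of GTD(0) has absolutely summable increments, so that the mean-square estimate alone gives convergence with probability one.

Convergence on Markov data is also known. Liu, Chen and Zhang (2024) treat GTD with eligibility traces by extending the Borkar–Meyn theorem. Closer to our Theorem 4.2, Liu, Xie and Zhang (2026) add a Poisson-equation correction to a Lyapunov function and use almost-supermartingales to obtain almost-sure rates for power-law step sizes. These results cover many more algorithms than ours, whereas ours needs no monotonicity or other regularity of the step sizes.

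## 7 Conclusion

The convergence theorem for GTD(0) follows from one identity, one telescoping sum and one absolutely convergent series. The saving comes from treating the two vectors of the algorithm differently. The general theorems also prove that $u_k\to0$ with probability one, which the theorem does not assert and our argument does not give. That is the vector which receives the additive noise, and to prove that $\theta_k$ converges it is enough to control it in mean square.

## Footnotes

[1] This example is not used in the proofs. It is an instance of the conflict between heavy tails and large steps studied by Nguyen et al. (2026). Take $n=1$, $\gamma=1/2$, $\eta=1$ and $\alpha_k=k^{-2/3}$. Let $X_k$ be i.i.d. with $\mathbb P(X_k>t)=t^{-3/2}$ for $t\ge1$, and set $\phi_k=r_k=\sqrt{X_k}$ and $\phi'_k=2(\phi_k-1/\phi_k)$. The triple has finite second moments, $A_k=1$, and (2) becomes

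$$u_{k+1}=(1-\alpha_k)u_k+\alpha_k(X_k-\theta_k),\qquad\theta_{k+1}=\theta_k+\alpha_ku_k.$$

Suppose that $|\theta_k|\le M$ for all $k$ on some path. By induction, $u_k\ge-M$ and $u_{k+1}\ge\alpha_kX_k-M$. Fix $k$ and choose $l$ with $\tau=\sum_{j=k+1}^l\alpha_j\in[1,2]$. The sum $u_j+\theta_j$ falls by at most $\alpha_jM$ at step $j$, so $u_j\ge\alpha_kX_k-5M$ for $k<j\le l$. Therefore $2M\ge\theta_{l+1}-\theta_{k+1}\ge\tau(\alpha_kX_k-5M)$, which gives $\alpha_kX_k\le7M$ for every $k$. But $\mathbb P(\alpha_kX_k>N)=N^{-3/2}/k$ for each integer $N\ge1$, so the second Borel–Cantelli lemma gives $\sup_k\alpha_kX_k=\infty$ with probability one. Hence $\theta_k$ is unbounded with probability one.
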